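\documentclass[aps,prl,twocolumn,groupedaddress]{revtex4}
\usepackage{amsmath}
\begin{document}

\title{Limits to enhanced performance in a\\
sparsely-connected competitive population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much agents can gain by choosing whom to follow in the
networked Minority Game of Anghel {\em et al.} We take $N\to\infty$
agents on a random network at fixed mean degree and memory $m$, with
zero initial scores and runs that are long but subexponential in $N$.
Below an explicit critical mean degree, {\em every} rule for following
neighbors leaves the mean success rate bounded away from $1/2$. Above
it, a cooperative local rule that uses the neighbors' current
predictions attains $1/2$. We find the optimum below the threshold
exactly for $m=1,2$, and its distance from $1/2$ to leading order for
large $m$. The optimum is continuous at the threshold for $m=1$ and
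jumps for every $m\ge2$.

\noindent{PACS numbers: 02.50.Le, 05.65.+b, 87.23.Ge, 89.65.Gh}
\end{abstract}

\maketitle

Agents who compete for a limited resource tend to form crowds, and
crowds waste the resource. The Minority Game (MG) \cite{challet}, a
binary version of Arthur's bar problem \cite{arthur}, is the standard
model of this effect. Anghel {\em et al.} \cite{anghel} found
numerically that the waste falls when each agent follows the best
predictor among a few neighbors. Lo, Chan, Hui and Johnson \cite{lo}
traced this gain to the anti-persistent dynamics of the strategy
scores, and showed by simulation that following the {\em second-best}
predictor does better still.

Their modification raises a question: how well can the population do
with the best possible choice of whom to follow? Crowds can be reduced
by adding contrarians \cite{zhong} or by pinning agents \cite{pinning},
and almost removed by trial-and-error schemes \cite{feedback}. Those
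remedies change the options open to an agent. A follower must use a
prediction that is actually on offer, and we know of no earlier bound
on what this constraint costs. Here we give such a bound, with an exact
connectivity threshold and a local rule that matches it. For the case
treated in Ref.~\cite{lo}, one-bit memory and two strategies per agent,
the best success rate at mean degree $\lambda>0$ is
\[
\min\left\{\tfrac12,\ \tfrac34-\tfrac{11}{32}e^{-5\lambda/16}\right\}
\]
in the large-population limit specified below, away from the threshold
$\lambda_c\approx1.019$ itself. Three ingredients enter: (i) {\em
captive} agents, who are offered only one action, (ii) a parity
constraint on how often the crowd can be at its weakest, and (iii) the
use of the other agents to steer the history along a chosen cycle. For
the same case we also locate a second threshold, above which local
rules reach the smallest possible fluctuation.

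In the model \cite{anghel,lo}, an odd number $N$ of agents choose
between actions $+1$ and $-1$ in each of $T$ turns. The outcome is the
minority action. The history $\mu$ consists of the last $m$ outcomes
and takes $P=2^m$ values. The initial history $\mu_1$ is arbitrary but
fixed. Each agent draws $s\ge2$ strategies $a\in\{\pm1\}^P$
independently and uniformly. Let $x^\mu$ be the sum of the outcomes of
all earlier turns with history $\mu$, so that $x=0$ initially. The
virtual points (VPs) of $a$, counted as right minus wrong predictions,
equal $a\cdot x$. An agent's {\em prediction} is the entry $a^\mu$ of
his highest-scoring strategy. Ties are broken by an independent random
ordering of his strategies at each turn. Each pair of agents is linked
independently with probability $p=\lambda/N$. An agent's neighborhood
includes himself.

A {\em following rule} is any procedure, possibly random, that makes
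each agent act on one of the current predictions in his neighborhood.
It may use the network, all strategies, the entire past and all current
predictions. It is {\em local} if no agent's choice uses the current
predictions or tie-breaks of agents outside his neighborhood. The best
and second-best rules are local. The local rules constructed below need
only the parameters of the game, the past outcomes, the neighborhood's
current predictions and private random numbers.

Let $n_\pm(t)$ agents choose $\pm1$ at turn $t$, and put
$w(t)=\min(n_+,n_-)/N$. The mean success rate $\langle w\rangle$ and
the squared fluctuation $\sigma^2$ are the averages over the run of
$w(t)$ and $(n_+-N/2)^2$. Throughout, $m$, $s$ and $\lambda>0$ are
fixed while
\begin{equation}
N\to\infty,\qquad T=T(N)\to\infty,\qquad \ln T=o(N).
\label{regime}
\end{equation}
We write ``w.h.p.'' for ``with probability tending to one''. The {\em
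optimal success rate} $W(\lambda)$ is the supremum of the numbers $u$
such that some rule gives $\langle w\rangle\ge u$ w.h.p. Clearly
$W\le1/2$.

We start with the size of the crowd. For given $(\mu,x)$, let $r_b$ be
the probability that an agent with freshly drawn strategies predicts
$b=\pm1$. It depends on $x$ only through the ranking of the strategy
pool, so it takes finitely many values, all in $[2^{-s},1-2^{-s}]$. Let
$B_1,\dots,B_s$ count the heads in $s$ independent rows of $\kappa$
fair coin tosses, and define
\begin{equation}
\gamma_\kappa=\kappa^{-1}\,{\rm E}\max_j B_j\ \ge\ \tfrac12 .
\end{equation}
Suppose $x\in\{0,\pm1\}^P$ has $\kappa$ nonzero entries, including
$x^\mu$. An agent then uses a strategy with the most agreements with
these entries, so by symmetry among them
\begin{equation}
r_b=\gamma_\kappa\quad\mbox{for } b=x^\mu .
\label{crowd}
\end{equation}
These are the crowd sizes of Refs.~\cite{pattern,chan}. For $s=2$,
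$\gamma_\kappa=\frac12+\binom{2\kappa}{\kappa}/2^{2\kappa+1}$.

The sequence $\gamma_\kappa$ is strictly decreasing. Indeed,
$B_j/\kappa$ is the average of the $\kappa$ head frequencies obtained
by omitting one toss, and a maximum of averages is at most the average
of the maxima. The inequality is strict when there are just two heads,
in different rows and columns.

We also need a bound that holds when the VPs are large:
\begin{equation}
|x^\mu|=\min_\nu|x^\nu|\quad\Longrightarrow\quad r_+,r_-\le\gamma_P .
\label{small}
\end{equation}
To prove it, change signs so that all $x^\nu\ge0$. If a class of tied
strategies fills the quantile interval $[u,u']$ of the scores, each
member is used with probability $2^{-P}(u'^s-u^s)/(u'-u)$. This
increases with the score. Let $Q_\nu$ be the probability that the
strategy used has $a^\nu=+1$. Flipping entry $\nu$ shows that
$Q_\nu\ge1/2$, with equality if $x^\nu=0$. Exchanging two entries shows
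that $Q_\mu\le Q_\nu$ if $x^\mu\le x^\nu$. Finally
$\sum_\nu Q_\nu\le P\gamma_P$, since the strategy used has at most the
largest number of $+1$ entries among the $s$ held. Hence
$1/2\le Q_\mu\le\gamma_P$, which gives Eq.~(\ref{small}).

The network now enters. Call an agent {\em captive} to $b$ if his whole
neighborhood predicts $b$, and {\em free} if it offers both actions.
Let $Z_b$ agents be captive to $b$. Every rule has $n_b\ge Z_b$. Put
\[
g(r)=re^{-\lambda(1-r)},\qquad
\delta=(\lambda+2)\sqrt{2\ln(NT)/N},
\]
so that $g$ is increasing and $\delta\to0$. Then w.h.p., for all rules,
all turns and both $b$ simultaneously,
\begin{equation}
|Z_b/N-g(r_b)|\le\delta .
\label{captive}
\end{equation}

To see this, fix a turn, an action $b$, a history and a ranking of the
pool. Compute $Z_b$ from that turn's tie-breaks, whether or not the
game is in this state. Given the network, with degrees $k_i$, its mean
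is $Y=\sum_i r_b^{k_i+1}$. Averaging over networks gives
\[
{\rm E}Y=Nr_b[1-p(1-r_b)]^{N-1}=Ng(r_b)+O(1).
\]
One link changes $Y$ by at most 2, so ${\rm Var}\,Y\le2\lambda N$
\cite{tools}. Thus w.h.p. $|Y-Ng(r_b)|\le N\delta/2$ for each of the
finitely many values of $r_b$. Also
$N^{-1}\sum_i(k_i+1)^2$ tends in probability to its Poisson value
$\lambda^2+3\lambda+1$, so it is w.h.p. below $(\lambda+2)^2$. Changing
agent $i$'s strategies and tie-break changes $Z_b$ by at most $k_i+1$.
On such a network, the bounded-differences inequality \cite{tools}
shows that $|Z_b-Y|>N\delta/2$ has probability at most $2/(NT)$. A
union bound over the $O(T)$ cases proves Eq.~(\ref{captive}). Since
every possible state is covered, it does not matter how a rule
correlates $x$ with the strategies.

The captives of the weakest crowd in Eq.~(\ref{crowd}) form a majority
when $g(\gamma_P)>1/2$, that is, when $\lambda$ is less than
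\begin{equation}
\lambda_c=\frac{\ln(2\gamma_P)}{1-\gamma_P}.
\label{lc}
\end{equation}
The idea that the crowd at $\kappa=P$ decides whether anti-persistence
survives is due to Ref.~\cite{pattern}, where it is used to estimate a
critical connectivity for one fixed rule in a game with a high resource
level. We show that Eq.~(\ref{lc}) is the exact threshold over all
following rules.

Suppose first that $\lambda<\lambda_c$, that $N$ is large and that
Eq.~(\ref{captive}) holds. We claim that $x$ stays in $\{0,\pm1\}^P$.
As in Ref.~\cite{lo}, call a turn {\em even} if $x^\mu=0$ and {\em odd}
if $x^\mu=\pm1$. An even turn sets $x^\mu=\pm1$. At an odd turn, at
least $N[g(\gamma_\kappa)-\delta]>N/2$ agents are captive to $x^\mu$.
They lose, so $x^\mu$ returns to zero. This proves the claim by
induction, and shows that at odd turns
\begin{equation}
w(t)\le1-g(\gamma_\kappa)+\delta .
\label{odd}
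\end{equation}
Thus {\em below $\lambda_c$ no rule can break the anti-persistence} of
the Eulerian-trail dynamics \cite{eulerian}.

Next we count the odd turns. Let $v_\nu$ be the number of turns with
history $\nu$, and take $x$ at the end of the run. Outcome $b$ has
followed history $\mu$ exactly $(v_\mu+bx^\mu)/2$ times. Each $\nu$ is
entered from two histories $\mu,\mu'$, and the number of entries
differs from $v_\nu$ by at most one. Hence
$|v_\nu-(v_\mu+v_{\mu'})/2|\le2$. Iterating $m$ times reaches every
history exactly once, so $|v_\nu-T/P|\le2m$. Even and odd turns
alternate at each history. Each history therefore has $T/(2P)+O(1)$ odd
turns.

A rule would like these turns to have $\kappa=P$, but {\em only two
histories allow this}. For $m=1$ there is nothing to prove. For
$m\ge2$, regard each history as a directed edge from its first $m-1$
bits to its last $m-1$ bits. The earlier histories form a walk in this
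graph. If $\kappa=P$, every edge has been used an odd number of times.
Every node has two incoming and two outgoing edges, so its numbers of
arrivals and departures are both even. The walk must then be closed.
Hence the current history has the same first $m-1$ bits as $\mu_1$,
which leaves two possibilities.

It follows that at most $T/P+O(1)$ of the $T/2+O(1)$ odd turns have
$\kappa=P$. Using Eq.~(\ref{odd}) at odd turns and $w\le1/2$ at even
turns gives $\langle w\rangle\le W^*+O(\delta+1/T)$ for every rule,
where
\begin{equation}
W^*(\lambda)=\frac34-\frac{g(\gamma_P)}{P}
-\left(\frac12-\frac1P\right)g(\gamma_{P-1}).
\label{ceiling}
\end{equation}

We turn to what local rules can achieve. All agents can compute $x$,
and hence $r_\pm$, from the past outcomes. If $g(r_b)<1/2$ they can
{\em request} the outcome $b$. Each free agent independently follows a
prediction $b$ with probability
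\[
\theta=\min\left\{1,\
\frac{1/2-3\delta-g(r_b)}{1-g(r_b)-g(r_{-b})}\right\},
\]
and a prediction $-b$ otherwise. The denominator is positive because
$g(r)<r$ for $0<r<1$. The numerator is positive for large $N$ because
$r_b$ takes finitely many values. The conditional mean of $n_b$ is
$(1-\theta)Z_b+\theta(N-Z_{-b})$. The probability that $n_b$ ever
differs from this mean by more than $N\delta$ is at most
$2Te^{-2N\delta^2}\to0$. By Eq.~(\ref{captive}), $n_b/N$ is then within
$2\delta$ of $\min\{1/2-3\delta,\,1-g(r_{-b})\}$. So w.h.p. every
request in the run succeeds, with
\begin{equation}
\left|w(t)-\min\{\tfrac12,\,1-g(r_{-b})\}\right|\le5\delta .
\label{request}
\end{equation}

Now fix a de Bruijn cycle \cite{golomb}. This is a choice of outcome
$h^\mu$ for each history, such that these outcomes lead through all
histories $\mu_1,\dots,\mu_P$ and back to $\mu_1$. Our {\em steering
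rule} is: {\em request $b=h^\mu$ if $g(r_b)<1/2$, and request $-h^\mu$
otherwise.} The second request is then allowed, since
$g(r_+)+g(r_-)<1$.

Let $\lambda>\lambda_c$. Suppose the game has so far followed the
cycle and has completed $j$ laps. Every $|x^\nu|$ is then $j$ or $j+1$,
and the current history has $|x^\mu|=j$. Equation (\ref{small}) gives
$g(r_\pm)\le g(\gamma_P)<1/2$, so $h^\mu$ is requested again. By
induction and Eq.~(\ref{request}), w.h.p.
\begin{equation}
w(t)\ge\tfrac12-5\delta\quad\mbox{for every } t\le T .
\label{above}
\end{equation}
The VPs run away, but {\em the current history always has the least
weight in them}, so its crowd remains small enough to cancel.

Let instead $\lambda<\lambda_c$. The first lap consists of even turns
and ends at $\mu_1$ with $x=h$. Afterwards the outcome is $h^\mu$ at
even turns and $-h^\mu$ at odd turns. The outcomes $-h^\mu$ also
permute the histories, since each history has two incoming steps and
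the de Bruijn cycle uses one. Call the cycles of this permutation {\em
return cycles}. Let $A_j=\{\mu_1,\dots,\mu_j\}$, with $A_0$ empty, and
let $\widehat A_j$ be the union of the return cycles that meet $A_j$.

The motion is that of an Eulerian walker \cite{walker}, and has $P$
stages. Stage $j$ starts at $\mu_j$, with $x$ vanishing exactly on
$\widehat A_{j-1}\setminus A_{j-1}$. If
$\mu_j\notin\widehat A_{j-1}$, the game first goes once around the
return cycle of $\mu_j$ in odd turns, setting $x$ to zero there. In
either case an even turn then restores $x^{\mu_j}=h^{\mu_j}$ and leads
to the next history of the de Bruijn cycle. This verifies the
description by induction. After stage $P$ the game is back at $\mu_1$
with $x=h$, so the period is $2P$. If $\kappa_1,\dots,\kappa_P$ are the
values of $\kappa$ at the odd turns of a period, Eq.~(\ref{request})
gives w.h.p.
\begin{equation}
\langle w\rangle=\frac34-\frac1{2P}\sum_{i=1}^Pg(\gamma_{\kappa_i})
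+o(1),
\label{below}
\end{equation}
and the description of the stages gives
\begin{equation}
\kappa_i\ge P-1-\max_j|\widehat A_j\setminus A_j| .
\label{kappa}
\end{equation}

To describe cycles we write outcomes as bits. For $m=1$ the return
cycles are $\{0\}$ and $\{1\}$, and both odd turns have $\kappa=2$. For
$m=2$ the de Bruijn cycle is $00,01,11,10$, and the return cycles are
$\{00\}$, $\{11\}$ and $\{01,10\}$. Starting from $00$ gives
$\kappa=4,4,3,3$, and starting from $01$ gives $4,3,3,4$. The other two
starts follow by exchanging 0 and 1. Thus {\em for $m=1$ and $m=2$ the
steering rule attains the ceiling} (\ref{ceiling}).

For large $m$ the cycle has to be chosen with care. We construct one
for which
\begin{equation}
\max_j|\widehat A_j\setminus A_j|=O(P/\sqrt m).
\label{sweep}
\end{equation}
The plan is to confine each return cycle to a narrow range of weights,
the weight being the number of 1's, and to sweep through the weights in
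order. We use the classical cycle-joining method \cite{golomb} on the
pure summing register, whose cycles Etzion and Lempel \cite{etzion}
also joined by weight.

Append a parity bit to each history, giving a {\em word} of length
$n=m+1$ and even weight. Taking this bit as the outcome rotates the
word to the left. The resulting cycles are therefore the necklaces
(rotation classes) of even weight. Call words $u,u'$ {\em partners} if
they differ exactly in their first and last bits. Reversing the
outcomes of both exchanges their successors. If they lie on different
cycles, this inserts the cycle of $u'$ just after $u$, ending with
$u'$. In terms of necklaces, such a join complements two cyclically
adjacent bits. Joining along a spanning tree of necklaces gives a de
Bruijn cycle in which each subtree fills an interval. No word takes
part in two joins, because its partner is unique.

For even $k$, let $S_k$ be the necklace of $1^k0^{n-k}$. We call these
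necklaces the {\em spine}. Name the two classes of even weights modulo
4 {\em primary} and {\em secondary}, in such a way that $n/2$ is not
secondary. The tree is defined in three steps.

(a) A secondary necklace off the spine is not alternating, so it has
two equal adjacent bits. Complement one such pair to get its parent,
which is primary. The {\em level} of this necklace is the weight of its
parent. The level of any other necklace is its own weight. A history
has the level of its necklace. Let $k_0$ be the level of $\mu_1$.

(b) For a primary necklace off the spine with weight $k\ge k_0$, get
the parent by changing one $01$ to $10$ in its lexicographically
largest word. This increases the largest word, so repetition leads to
$S_k$. For $k<k_0$, change one $10$ to $01$ in the smallest word.

(c) The root is $S_{k_0}$. For $k>k_0$, join $S_k$ to $S_{k-2}$ by
complementing the first two bits of its run of 1's. For $k<k_0$, join
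it to $S_{k+2}$ by complementing the first two bits of its run of 0's.

Consider $S_k$ with $k_0<k\le n-2$. Its last three words to be visited
are
\[
01^k0^{n-k-1},\qquad 1^k0^{n-k},\qquad 1^{k-1}0^{n-k}1 .
\]
All higher levels are inserted after the first of these, and the third
is joined to $S_{k-2}$. Nothing is inserted after the second: its last
and first bits read $01$, whereas a parent word at this level has $10$,
$00$ or $11$ there. So all but two histories of level $k$ are visited
before any higher level. The same argument with 0 and 1 exchanged
applies below $k_0$. The start $\mu_1$ lies outside both the interval
of levels above $k_0$ and that of levels below $k_0$. Let $k_-$ and
$k_+$ be the lowest and highest levels met by $A_j$. Then $A_j$
contains all but at most two histories of each level $k\ne k_0$ with
$k_-<k<k_+$.

Now consider a step between histories of weights $k-1$ and $k$, in
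either direction, with $k$ secondary. The old history followed by the
outcome is a word of weight $k$ with unequal end bits. Words with
unequal end bits are joined only in step (b), at primary weights. This
outcome was therefore not reversed, and the step belongs to the de
Bruijn cycle. No return cycle can make such a step, so the weights on a
return cycle differ by at most 3. A history of level $k$ has weight
between $k-3$ and $k+2$, so the levels on a return cycle differ by at
most 8.

Apart from $O(m)$ exceptions, the histories in
$\widehat A_j\setminus A_j$ thus have level $k_0$, or a level in
$[k_--8,k_-]$ or $[k_+,k_++8]$. These levels involve a bounded number
of weights. Each weight is shared by at most
$\binom{m}{\lfloor m/2\rfloor}\le P/\sqrt m$ histories. This proves
Eq.~(\ref{sweep}).

By Eq.~(\ref{kappa}), all the $\kappa_i$ are now $P(1-o(1))$ as
$m\to\infty$. The central limit theorem, with bounded second moments,
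gives $\gamma_\kappa-\frac12\sim\eta_s/(2\sqrt\kappa)$, where $\eta_s$
is the mean of the largest of $s$ independent standard Gaussians. Hence
$\lambda_c\sim4(\gamma_P-\frac12)\sim2\eta_s/\sqrt P$. For
$\kappa=P(1-o(1))$ and $\lambda<\lambda_c$,
\[
g(\gamma_\kappa)=\gamma_\kappa-\frac\lambda4+O(1/P)
=\frac12+\frac{\lambda_c-\lambda}4+o(\lambda_c).
\]
Equations (\ref{ceiling}) and (\ref{below}) therefore agree to this
order. We have proved our main result.

\medskip\noindent{\bf Theorem 1.} {\em Fix $m\ge1$, $s\ge2$ and
$\lambda>0$, start from zero scores, and take the limit (\ref{regime}).

(i) If $\lambda>\lambda_c$, then $W=1/2$.

(ii) If $\lambda<\lambda_c$, then w.h.p. every following rule has
$\langle w\rangle\le W^*+o(1)$, where $W^*<1/2$ is given by
Eq.~(\ref{ceiling}). For $m=1,2$ we have $W=W^*$.

(iii) If $m\to\infty$ afterwards at fixed $s$, then
$\lambda_c\sim2\eta_s2^{-m/2}$ and, uniformly for
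$0<\lambda<\lambda_c$,
\[
W=\tfrac12-\tfrac18(\lambda_c-\lambda)+o(\lambda_c).
\]
The local steering rule attains all the stated values of $W$, in (iii)
to the stated accuracy.}\medskip

As $\lambda$ rises to $\lambda_c$, the ceiling tends to
$\frac12-(\frac12-\frac1P)[g(\gamma_{P-1})-\frac12]$. Since
$\gamma_{P-1}>\gamma_P$, the two sides of the transition meet for
$m=1$, while {\em the optimum jumps for every $m\ge2$}.

For $s=2$ the thresholds are $\lambda_c\approx1.019$, $0.665$ and
$0.446$ for $m=1,2,3$, and $\lambda_c\sim2/\sqrt{\pi2^m}$ for large
$m$. Already for $m=2$, full efficiency needs no giant component. For
$m=1$ we have $\gamma_2=11/16$, which gives the formula in the
introduction and $\lambda_c=\frac{16}5\ln\frac{11}8$. As $\lambda\to0$
that formula tends to $13/32$, whereas the species scores of
Ref.~\cite{lo} give $25/64$ at $p=0$. An arbitrarily small density of
links thus yields a finite gain. A few free agents can decide the even
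turns, and so ensure that the odd turns meet the weaker crowd.

Finally, a success rate of $1/2-o(1)$ still leaves room to reduce the
fluctuation, whose least possible value is $\sigma=1/2$. Above
$\lambda_c$ a central planner can reach this value by following the de
Bruijn cycle and dividing the free agents exactly. Local rules meet a
second threshold.

\medskip\noindent{\bf Theorem 2.} {\em Let $m=1$, $s=2$ and
$N^3\le T\le N^{O(1)}$, and put $\lambda'_c=4\ln(3/2)\approx1.622$. The
following hold w.h.p., with $c=c(\lambda)>0$.

(i) If $\lambda<\lambda_c$, every rule has $\sigma\ge cN$.

(ii) If $\lambda_c<\lambda<\lambda'_c$, any given local rule has
$\sigma\ge c\sqrt N$, and the steering rule has
$\sigma=O(\sqrt{N\ln N})$.

(iii) If $\lambda>\lambda'_c$, a local rule has exactly $(N-1)/2$
winners in every turn after the first $O(\ln N)$. Hence
$\sigma=1/2+o(1)$.}\medskip

Part (i) follows from Theorem 1 and
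$\sigma\ge N(\frac12-\langle w\rangle)$. The upper bound in (ii)
follows from Eq.~(\ref{above}). For the rest, note that $\lambda'_c$
solves $g(3/4)=1/2$.

For the lower bound in (ii), call a turn {\em leading} if
$|x^\mu|\ge|x^{-\mu}|$, and a {\em switch} if its outcome differs from
its history. Let there be $L$ leading turns and $S$ switches. A switch
that is not leading is followed by a leading turn, unless it ends the
run, so $S\le2L+1$. Also $\max_\nu|x^\nu|$ grows only at leading turns,
so at the end $T-2S=x^+-x^-\le2L$. Hence $L\ge(T-2)/6$ for every
sequence of outcomes.

If $|x^\mu|>|x^{-\mu}|$, an agent predicts ${\rm sgn}\,x^\mu$ whenever
one of his strategies does. This has probability $3/4$. Since
$g(3/4)>1/2$, Eq.~(\ref{captive}) makes $|n_+-N/2|$ of order $N$ at
such a turn.

If $|x^\mu|=|x^{-\mu}|$, some pair of opposite strategies $\pm a$ is
tied. An agent holds a given such pair with probability $1/8$, so
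w.h.p. each of the two pairs is held by at least $Ne^{-\lambda}/9$
isolated agents. Let $M$ isolated agents hold the tied pair. Their
actions are fair coin tosses, to which no other agent can respond under
a local rule. Given the past and all other randomness in this turn,
$n_+$ is a constant plus a binomial variable whose point probabilities
are at most $M^{-1/2}$. So $|n_+-N/2|\ge\sqrt M/5$ with conditional
probability at least $3/5-M^{-1/2}\ge1/2$. By Azuma's inequality
\cite{tools}, the two cases together give w.h.p. at least
$L/2-T^{2/3}\ge T/13$ turns with
$|n_+-N/2|\ge\sqrt{Ne^{-\lambda}}/15$. This proves (ii).

For (iii), $g(r_b)\le g(3/4)<1/2$ in every state, so any outcome can be
requested. Put $J=\lceil3\log_2N\rceil$ and request $+1$ for $2J+3$
turns. Then $x^+-|x^-|\ge2J+1$. Whenever the history is $+1$ and
$x^+>|x^-|$, an agent predicts $+1$ exactly when one of his strategies
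has $a^+=+1$. The same agents are therefore free in all such turns, and
$Z_\pm<N/2$.

Let each agent draw, once, a private uniform number $U_i\in(0,1)$.
W.h.p. any two of these differ by more than $N^{-3}$. In a {\em trial}
with parameter $\theta$, a free agent follows a prediction $+1$ if
$U_i<\theta$, and a prediction $-1$ otherwise. As $\theta$ runs from 0
to 1, $n_+$ rises in unit steps from $Z_+<N/2$ to $N-Z_->N/2$. Hence
$+1$ wins exactly when $\theta\le U^*$, where $U^*$ is one of the
$U_i$, and $n_+=(N-1)/2$ for $U^*-N^{-3}\le\theta\le U^*$.

Using the public outcomes, the agents find such a $\theta$ by bisection
in $J$ trials. After each outcome $-1$ they request $+1$ once. Each
such pair of turns lowers $x^+-|x^-|$ by 2, so this difference stays
positive. The agents then keep the value of $\theta$ they have found,
and $+1$ wins every remaining turn with $(N-1)/2$ agents. Thus
$\sigma^2\le\frac14+O(N^2\ln N/T)$, which proves (iii).

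Our rules are cooperative, and we do not claim that they are equilibria
for selfish agents. We have not treated the critical points themselves,
exponentially long runs, or the exact optimum below $\lambda_c$ for
fixed $m\ge3$. The ceiling applies in particular to the best and
second-best rules. How closely it can be approached on these networks
by ranking the neighbors' past performance alone remains open.

\begin{thebibliography}{99}
\bibitem{challet} D. Challet and Y.-C. Zhang, Physica A {\bf 246}, 407
(1997).
\bibitem{arthur} W.B. Arthur, Am. Econ. Rev. {\bf 84}, 406 (1994).
\bibitem{anghel} M. Anghel, Z. Toroczkai, K.E. Bassler, and G. Korniss,
Phys. Rev. Lett. {\bf 92}, 058701 (2004).
\bibitem{lo} T.S. Lo, K.P. Chan, P.M. Hui, and N.F. Johnson, Phys. Rev.
E {\bf 71}, 050101(R) (2005); cond-mat/0409140.
\bibitem{zhong} L.-X. Zhong, D.-F. Zheng, B. Zheng, and P.M. Hui,
cond-mat/0412524. These authors also observe runaway VPs and persistent
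outcomes when contrarians are numerous.
\bibitem{pinning} J.-Q. Zhang, Z.-G. Huang, Z.-X. Wu, R. Su, and Y.-C.
Lai, Sci. Rep. {\bf 6}, 20925 (2016).
\bibitem{feedback} G. Reents, R. Metzler, and W. Kinzel, Physica A
{\bf 299}, 253 (2001); Y.-B. Xie, B.-H. Wang, C.-K. Hu, and T. Zhou,
Eur. Phys. J. B {\bf 47}, 587 (2005). Theorem 2(iii) shares with these
schemes the idea of tuning the attendance through the public outcomes.
\bibitem{pattern} T.S. Lo, H.Y. Chan, P.M. Hui, and N.F. Johnson, Phys.
Rev. E {\bf 70}, 056102 (2004); cond-mat/0406391.
\bibitem{chan} K.P. Chan, P.M. Hui, and N.F. Johnson, cond-mat/0505581.
\bibitem{tools} Let $f$ be a function of independent random variables.
The Efron--Stein inequality states that
${\rm Var}f\le\frac12\sum_i{\rm E}(f-f_i)^2$, where $f_i$ is $f$ with
variable $i$ resampled. If variable $i$ can change $f$ by at most
$c_i$, the bounded-differences inequality states that
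$\Pr(|f-{\rm E}f|\ge u)\le2\exp(-2u^2/\sum_ic_i^2)$. See S. Boucheron,
G. Lugosi, and P. Massart, {\em Concentration Inequalities} (Oxford
University Press, 2013). A submartingale with $X_0=0$ and increments
bounded by 1 satisfies $\Pr(X_T\le-u)\le e^{-u^2/(2T)}$; see K. Azuma,
T\^ohoku Math. J. {\bf 19}, 357 (1967).
\bibitem{eulerian} P. Jefferies, M.L. Hart, and N.F. Johnson, Phys.
Rev. E {\bf 65}, 016105 (2002).
\bibitem{golomb} S.W. Golomb, {\em Shift Register Sequences}
(Holden-Day, San Francisco, 1967). De Bruijn cycles exist for every
$m$.
\bibitem{walker} V.B. Priezzhev, D. Dhar, A. Dhar, and S.
Krishnamurthy, Phys. Rev. Lett. {\bf 77}, 5079 (1996).
\bibitem{etzion} T. Etzion and A. Lempel, IEEE Trans. Inf. Theory
{\bf 30}, 480 (1984).
\end{thebibliography}
\end{document}
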